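\documentclass[11pt]{amsart}
\usepackage{amssymb, mathrsfs, hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\BW}{\mathscr{B}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title[Bregman-Wasserstein gradient flows]{Bregman-Wasserstein gradient flows for arbitrary convex generators}
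\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bregman-Wasserstein JKO scheme was proposed as a discretization of the Fokker-Planck equation on the Hessian manifold of a smooth convex function $\Omega$. We show that no manifold is needed. For every convex $\Omega$ and every log-concave reference measure, the scheme converges to a linear, reversible Markov semigroup. This is the mirror Langevin diffusion when $\Omega$ is smooth with positive Hessian, and a finite volume random walk when $\Omega$ is polyhedral. From an initial density bounded by $M$, the $L^1$ error after $n$ steps is at most $CM \log n/\sqrt{n}$, where $C$ is independent of the dimension, the generator, the reference measure and the time horizon. We also prove that the semigroup, in operator norm, is a $\frac12$-H\"older function of $\Omega$ in the uniform norm. The constant is again absolute and the exponent is optimal. As consequences, the finite volume method converges at first order on arbitrary Voronoi meshes, and the associated random walks converge to Brownian motion from every starting point.
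\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

{\it Gradient flows of the relative entropy} connect optimal transport with Markov processes. Three instances are in wide use:
\begin{itemize}
\item[(i)] the {\it Fokker-Planck equation}, which is the limit of the variational scheme of Jordan, Kinderlehrer and Otto (JKO) \cite{AGS08, JKO98};
\item[(ii)] the {\it mirror Langevin diffusion}, in which the Euclidean metric is replaced by the Hessian of a smooth convex function \cite{C20, ZPFP20};
\item[(iii)] {\it reversible Markov chains}, such as finite volume schemes, which are gradient flows for dynamically defined metrics \cite{M11, Mi11}.
\end{itemize}
For (ii), Kainth, Rankin and Wong \cite[Section 5.3]{KRW} proposed a scheme that avoids the Riemannian distance. Let $\Omega$ be a convex function on an open convex set $\X \subset \R^d$. Its {\it Bregman divergence} and {\it Bregman-Wasserstein divergence} are
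\[
\B_\Omega(x, x') := \Omega(x) - \Omega(x') - D\Omega(x') \cdot (x - x'), \qquad
\BW_\Omega(\rho, \rho') := \inf_{\pi \in \Pi(\rho, \rho')} \int \B_\Omega \dd \pi,
\]
where $\Pi(\rho,\rho')$ is the set of couplings. Fix a probability measure $\mu = e^{-V} \mathrm{d}x$ on $\X$, and write $\Ent(r) := \int r \log r \dd \mu$ for a probability density $r$ with respect to $\mu$. One step of the {\it Bregman-Wasserstein JKO scheme} is
\begin{equation} \label{eqn:JKO}
J_\tau r := \argmin_{s} \Big\{ \Ent(s) + \frac{1}{\tau} \BW_\Omega(s\mu, r\mu) \Big\},
\end{equation}
and the equation it is meant to approximate is
\begin{equation} \label{eqn:FP}
\partial_t r = e^{V} \divg\big( e^{-V} (D^2\Omega)^{-1} Dr \big).
\end{equation}
Convergence was proved in \cite{RW24} by treating $\B_\Omega$ as an approximation of half the squared distance of the metric $D^2\Omega$. Yet \eqref{eqn:JKO} involves no second derivatives, and it makes sense for any convex function. One may therefore ask whether the Bregman-Wasserstein divergence has a theory of gradient flows that does not pass through Riemannian geometry.

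In this paper we show that it does. To {\it every} convex $\Omega$ we attach a reversible Markov semigroup $P_t^\Omega$. For log-concave $\mu$ we prove that
\begin{equation} \label{eqn:intro.1}
\big\| J_{t/n}^{\,n} r - P_t^\Omega r \big\|_{L^1(\mu)} \leq C \|r\|_\infty \frac{\log n}{\sqrt{n}}, \qquad n \geq 2,
\end{equation}
and that, for any two convex functions $\Omega$ and $\Omega'$,
\begin{equation} \label{eqn:intro.2}
\big\| P_t^\Omega - P_t^{\Omega'} \big\|_{L^2(\mu) \to L^2(\mu)} \leq C \sqrt{\frac{\|\Omega - \Omega'\|_\infty}{t}}.
\end{equation}
In both, $C$ is an absolute constant. Neither bound can come from a comparison of metrics, since a uniformly small change of $\Omega$ can make its Hessian vanish almost everywhere. Such a change turns the diffusion into a jump process. Thus (i), (ii) and the finite volume schemes in (iii) belong to one continuous family, and all of them arise from the single scheme \eqref{eqn:JKO}; see Table \ref{tab:overview}.

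\begin{table}[t!]
\begin{tabular}{|c|c|} \hline
{\bf Generator $\Omega$} & {\bf Limit of the scheme \eqref{eqn:JKO}} \\ \hline
$\frac12 |x|^2$ & Fokker-Planck equation \cite{JKO98} \\ \hline
smooth, $D^2\Omega > 0$ & mirror Langevin diffusion (Example \ref{eg:smooth}) \\ \hline
$\max_i (x \cdot y_i - b_i)$ & finite volume random walk (Example \ref{eg:polyhedral}) \\ \hline
any convex function & heat flow of $\Omega$ (Definition \ref{def:flow}) \\ \hline
\end{tabular}
\medskip
\caption{\footnotesize Flows covered by \eqref{eqn:intro.1} and \eqref{eqn:intro.2}.} \label{tab:overview}
\end{table}

\subsection{Outline}
In Section \ref{sec:flow} we define the semigroup and state the main results (Theorems \ref{thm:JKO} and \ref{thm:stability}). They allow nonconvex potentials, provided that $V + \kappa\Omega$ is convex for some $\kappa \geq 0$.

In Section \ref{sec:JKO} we prove \eqref{eqn:intro.1}. The main tool is a weak $L^2$ bound for second derivatives in the dual coordinates (Theorem \ref{thm:ABP}). It rests on the Pythagorean identity for $\B_\Omega$ and requires no bound on $D^2\Omega$ or on its determinant. In Section \ref{sec:stability} we prove \eqref{eqn:intro.2} by moving both derivatives from $\Omega - \Omega'$ onto a flux.

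Section \ref{sec:applications} treats finite volumes, random walks and homogenization, and Section \ref{sec:conclusion} lists what remains open. All estimates are first proved for smooth data. The passage to general data is carried out in Appendix \ref{sec:approx}.

\subsection{Related literature}
The convergence theorem of \cite{RW24}, quoted in \cite{KRW}, gives weak convergence without a rate. It assumes a smooth generator, and either a precompact domain or a complete metric with Ricci curvature bounded below whose squared distance is comparable to $\B_\Omega$. Its potential need not be semiconvex, so the two sets of hypotheses are not nested. For quadratic $\Omega$, dimension-free error bounds in the Wasserstein distance are classical \cite{AGS08}. The Bregman-Wasserstein divergence serves as a Lyapunov functional for the mirror Langevin diffusion in \cite{AC21, CCRZ26}, and Markov chain approximations of this diffusion are studied in \cite{CKP26}. These works use smooth, strictly convex generators.

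The discrete transport metrics of \cite{M11, Mi11} are not defined by a cost function, and they converge to the Wasserstein distance only for asymptotically isotropic meshes \cite{GKM20}. Their gradient structures nevertheless converge on regular meshes \cite{FMP22}. The standard first order bounds for finite volumes require either a $C^2$ solution or a regularity condition on the mesh \cite{EGH00}. Bou-Rabee and Gwynne \cite{BG24} proved that random walks on orthogonal tilings converge to Brownian motion up to a time change, under an additional hypothesis on the tiles when $d \geq 3$.

Our proofs borrow several ideas. Theorem \ref{thm:ABP} combines Cabr\'e's Alexandrov-Bakelman-Pucci argument for the Neumann problem \cite{CRS16} with the method of sliding paraboloids \cite{S07}, whose Bregman version appears in \cite{L18}. Earlier estimates for the linearized Monge-Amp\`ere operator \cite{CG97, GT06} assume control of $\det D^2\Omega$. Measure estimates for second derivatives were used to obtain numerical rates in \cite{CS08}. The $L^1$ contraction in Lemma \ref{lem:step} is due to Jacobs, Kim and Tong \cite{JKT20}. The identity \eqref{eqn:Bochner} is a weighted form of the formula behind $H^2$ regularity on convex domains \cite[Section 3.1]{G85} and behind the Brascamp-Lieb inequality \cite{KM17}.

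\medskip
\noindent
{\it Notations.} We write $D$ and $D^2$ for Euclidean derivatives, $\osc = \sup - \inf$, and $\divg_\mu z := \divg z - z \cdot DV$. The norms $\|\cdot\|_p$ and the inner product $\langle \cdot, \cdot \rangle$ refer to $\mu$, and $\|\cdot\|$ is the operator norm on $L^2(\mu)$. A {\it density} is a probability density with respect to $\mu$. The letter $C$ and the symbol $\lesssim$ always refer to absolute constants.

\section{Heat flow of a convex generator} \label{sec:flow}
We first define the limiting semigroup and identify it in two cases. We then state the main results.

\subsection{Definition and first properties}

\begin{definition}[Admissible and regular triples]
Let $\kappa \geq 0$. A triple $(\X, \Omega, V)$ is {\it $\kappa$-admissible} if $\X \subset \R^d$ is open and convex, the real functions $\Omega$ and $V + \kappa\Omega$ are convex on $\X$, and $\mu = e^{-V}\mathrm{d}x$ is a probability measure on $\X$. It is {\it regular} if, in addition, $\X$ is bounded with smooth boundary, $\Omega, V \in C^\infty(\Xb)$, and $D^2\Omega > 0$ on $\Xb$.
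\end{definition}

When $\mu$ is log-concave, every convex $\Omega$ is allowed and $\kappa = 0$. In general, $V$ is locally Lipschitz and $D\Omega$ exists almost everywhere, so the functional in \eqref{eqn:JKO} is well defined. For a bounded density $r$ it has a unique minimizer, which is again bounded (Lemma \ref{lem:step} and Proposition \ref{prop:approx.JKO}).

The distributional Hessian $D^2\Omega$ is a measure with values in the positive semidefinite matrices. We invert it by duality. Let $\Z$ be the space of Lipschitz vector fields with compact support in $\X$, and put
\[
A_\Omega(z) := \sum_{i,j} \int_\X z^i z^j e^{-V} \dd (D_{ij}\Omega), \qquad z \in \Z.
\]

\begin{definition}[Energy and heat flow] \label{def:flow}
The {\it energy} of $\eta \in L^2(\mu)$ is
\[
\E(\eta) := \sup_{z \in \Z} \big\{ -2 \langle \eta, \divg_\mu z \rangle - A_\Omega(z) \big\} \in [0, \infty].
\]
This is a lower semicontinuous quadratic form. Let $L \leq 0$ be the associated self-adjoint operator on the closure of $\{\E < \infty\}$. For $t > 0$, the {\it resolvent} and the {\it heat flow} are $R_t := (I - tL)^{-1}$ and $P_t := e^{tL}$, both extended by zero on the orthogonal complement of that closure.
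\end{definition}

By the spectral theorem, $\|R_{t/n}^n - P_t\| \lesssim 1/n$. By Fenchel's duality theorem,
\begin{equation} \label{eqn:dual}
\begin{split}
q_t(g) := \langle g, R_t g \rangle &= \max_{\eta} \big\{ 2\langle g, \eta \rangle - \|\eta\|_2^2 - t\E(\eta) \big\} \\
&= \inf_{z \in \Z} \Big\{ \|g + \divg_\mu z\|_2^2 + \frac1t A_\Omega(z) \Big\}.
\end{split}
\end{equation}
The definition and \eqref{eqn:dual} use only that $\Omega$ is convex and $V$ is locally Lipschitz.

\begin{example}[Mirror Langevin diffusion] \label{eg:smooth}
If $\Omega$ is smooth and $D^2\Omega > 0$, then $\E(\eta) = \int D\eta \cdot (D^2\Omega)^{-1} D\eta \dd\mu$ on its maximal domain. Thus $P_t$ solves \eqref{eqn:FP} with the no-flux boundary condition. The Riemannian Fokker-Planck equation with potential $\psi$ in \cite{KRW} corresponds to $V = \psi - \frac12 \log\det D^2\Omega + \mathrm{const}$.
\end{example}

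\begin{example}[Finite volume random walk] \label{eg:polyhedral}
Let $\Omega(x) = \max_i (x \cdot y_i - b_i)$ be a locally finite maximum. Let $W_i \subset \X$ be the cells with nonempty interior, and let $F_{ij}$ be the facet between $W_i$ and $W_j$, with unit normal $n_{ij} = (y_j - y_i)/|y_j - y_i|$. Then
\[
D^2\Omega = \sum_{i<j} |y_i - y_j| \, n_{ij} \otimes n_{ij} \, \mathcal{H}^{d-1}|_{F_{ij}}.
\]
Fields supported inside a cell have $A_\Omega(z) = 0$, so a function of finite energy equals a constant $\eta_i$ on each $W_i$. Optimizing $z \cdot n_{ij}$ on each facet gives
\begin{equation} \label{eqn:FV}
\E(\eta) = \sum_{i<j} c_{ij} (\eta_i - \eta_j)^2, \qquad c_{ij} := \frac{1}{|y_i - y_j|} \int_{F_{ij}} e^{-V} \dd\mathcal{H}^{d-1}.
\end{equation}
This is the two-point flux finite volume scheme \cite{EGH00}. When there are finitely many cells, $P_t$ averages over the cells and then runs the Markov chain that jumps from $i$ to $j$ at rate $c_{ij}/\mu(W_i)$.
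\end{example}

\subsection{Main results}

\begin{theorem}[Universal convergence of the scheme] \label{thm:JKO}
Let $(\X, \Omega, V)$ be $\kappa$-admissible. Then $(P_t)_{t>0}$ is a semigroup of self-adjoint Markov operators. For every density $r \leq M$, every $t > 0$ and every $n \geq 2$,
\[
\big\| J_{t/n}^{\,n} r - P_t r \big\|_1 \leq C M \log n \, \sqrt{\frac{1 + \kappa t}{n}}.
\]
\end{theorem}

Both $J_\tau$ and $P_t$ are contractions for the $L^1$ norm. They therefore extend by continuity to all densities, and $J_{t/n}^{\,n} r \to P_t r$ in $L^1(\mu)$ for every density $r$.

For $k \geq 0$, let $\lambda_k \in [0,\infty]$ be the $k$th min-max value of the energy, that is, the infimum over subspaces $E$ of dimension $k+1$ of $\sup_{0 \neq \eta \in E} \E(\eta)/\|\eta\|_2^2$.

\begin{theorem}[Stability with respect to the generator] \label{thm:stability}
Let $(\X, \Omega, V)$ and $(\X, \Omega', V)$ be $\kappa$-admissible, and let $\delta := \osc_\X (\Omega - \Omega') < \infty$. Mark the objects attached to $\Omega'$ with a prime. Then, for $t > 0$ and $k \geq 1$,
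\[
\|R_t - R_t'\| \leq 8\sqrt{\delta/t} + \kappa\delta, \qquad \|P_t - P_t'\| \leq C\big(\sqrt{\delta/t} + \kappa\delta\big),
\]
and
\[
(\lambda_k')^{-1/2} \leq \sqrt{1 + \kappa\delta}\; \lambda_k^{-1/2} + 4\sqrt{\delta}.
\]
\end{theorem}

The exponent of $\delta$ cannot be improved; see Remark \ref{rmk:sharp}.

\section{Convergence of the Bregman-Wasserstein JKO scheme} \label{sec:JKO}
Until the end of this section the triple is regular, and we write $\B = \B_\Omega$. A {\it test function} is a function $\eta \in C^\infty(\Xb)$ whose {\it flux}
\[
z := (D^2\Omega)^{-1} D\eta
\]
is tangent to $\partial\X$. Then $L\eta = \divg_\mu z$. By elliptic regularity, $R_t$ maps $C^\infty(\Xb)$ to test functions, and by the maximum principle $R_t$ and $P_t$ are Markov operators. Note that $z$ is the gradient of $\eta$ in the dual coordinates $y = D\Omega(x)$.

\subsection{One step of the scheme}

\begin{lemma}[Optimality and contraction] \label{lem:step}
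Let $r \leq M$ be a density. Then $s = J_\tau r$ exists, is Lipschitz, and satisfies $0 < s \leq M$. There is a map $S: \X \to \Xb$ with $S_\#(s\mu) = r\mu$ such that, almost everywhere,
\begin{equation} \label{eqn:EL}
\tau Ds = s \,(D\Omega \circ S - D\Omega), \qquad s(x)\, \B(x, S(x)) \leq \tau M/e,
\end{equation}
and
\begin{equation} \label{eqn:dissipation}
\int \B(x, S(x))\, s(x) \dd\mu(x) \leq \tau \big(\Ent(r) - \Ent(s)\big).
\end{equation}
Moreover, $\|J_\tau r - J_\tau \tilde r\|_1 \leq \|r - \tilde r\|_1$ for any other bounded density $\tilde r$.
\end{lemma}

\begin{proof}
We use the dual argument of \cite{G94}. For $w \in C(\Xb)$ put
\[
w^\sharp(x) := \max_{x' \in \Xb} \{ w(x') - \B(x,x')/\tau \}, \qquad \mathcal{D}(w) := \int w r \dd\mu - \log \int e^{w^\sharp} \dd\mu.
\]
By the Gibbs variational principle, $\mathcal{D}(w)$ is a lower bound for the functional in \eqref{eqn:JKO}. Replacing $w$ by $\min_x \{w^\sharp(x) + \B(x, \cdot)/\tau\}$ increases $w$ and leaves $w^\sharp$ unchanged. These functions are equi-Lipschitz, so $\mathcal{D}$ has a maximizer $w$. Normalize it so that $s := e^{w^\sharp}$ is a density.

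Where $w^\sharp$ is differentiable, a maximizing point $x'$ satisfies $\tau Dw^\sharp(x) = D\Omega(x') - D\Omega(x)$. It is therefore unique, and we call it $S(x)$. Differentiating $\mathcal{D}(w + \epsilon\phi)$ at $\epsilon = 0$ gives $S_\#(s\mu) = r\mu$. The coupling induced by $S$ attains the lower bound $\mathcal{D}(w)$. Hence it is optimal, and $s$ is the minimizer, which is unique by strict convexity. Comparison with the competitor $r$ gives \eqref{eqn:dissipation}.

Let $\tilde w, \tilde s, \tilde S$ correspond to $\tilde r$. For $c > 0$, set $E := \{w^\sharp > \tilde w^\sharp + \log c\}$ and $E^* := \{w > \tilde w + \log c\}$. By the definition of $\sharp$, $x \in E$ implies $S(x) \in E^*$, and $\tilde S(x) \in E^*$ implies $x \in E$. Therefore
\[
\int (s - c\tilde s)_+ \dd\mu = \int_E (s - c\tilde s) \dd\mu \leq \int_{E^*} (r - c\tilde r) \dd\mu \leq \int (r - c\tilde r)_+ \dd\mu.
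\]
The choice $c = 1$ gives the contraction. The choice $\tilde r = \tilde s = 1$, $c = M$ gives $s \leq M$. Finally $e^w \leq e^{w^\sharp} \leq M$. With $\beta = \B(x,S(x))/\tau$ we get $\beta s(x) = \beta e^{-\beta} e^{w(S(x))} \leq M/e$.
\end{proof}

\subsection{A second order estimate}
For a test function $\eta$, consider its Taylor remainder in the dual coordinates,
\[
\mathbf{R}(x, x') := \eta(x') - \eta(x) - z(x) \cdot \big(D\Omega(x') - D\Omega(x)\big),
\]
and measure it against the Bregman divergence by
\[
\Theta(x) := \inf\big\{ \lambda \geq 0 : \mathbf{R}(x,x') \geq -\lambda \B(x,x') \text{ for all } x' \in \Xb \big\}.
\]
The next result controls $\Theta$ in measure, uniformly in the generator.

\begin{theorem}[Weak $L^2$ estimate] \label{thm:ABP}
Let $\eta$ be a test function with $0 \leq \eta \leq 1$. For every positive $\lambda \geq \max\{\|L\eta\|_\infty, 2\kappa\}$,
\[
\mu(\Theta > \lambda) \leq \frac{2e}{\lambda^2} \big( \|L\eta\|_2^2 + \kappa\E(\eta) \big).
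\]
\end{theorem}

\begin{proof}
Put $\epsilon = 1/\lambda$ and $T(x) = x + \epsilon z(x)$. For $p \in \X$ consider
\[
G_p(x) := \epsilon\eta(x) + \B(p, x), \qquad DG_p(x) = D^2\Omega(x)\,(T(x) - p).
\]
Let $x \in \partial\X$ have outer normal $\mathbf{n}$. The vector $-(D^2\Omega)^{-1}\mathbf{n}$ points inward, and the derivative of $G_p$ along it is $-(x - p) \cdot \mathbf{n}$, which is negative because $\X$ is convex. So every minimizer $x$ of $G_p$ over $\Xb$ is interior and satisfies $T(x) = p$. Let $\Gamma$ be the set of these minimizers as $p$ ranges over $\X$, and let $p \mapsto x(p)$ be a Borel selection.

Let $x \in \Gamma$ and $p = T(x)$. The Pythagorean identity
\[
\B(p,x') - \B(p,x) = \B(x,x') - (p - x) \cdot \big(D\Omega(x') - D\Omega(x)\big)
\]
gives $0 \leq G_p(x') - G_p(x) = \epsilon\mathbf{R}(x,x') + \B(x,x')$. Hence $\Theta \leq \lambda$ on $\Gamma$, and it remains to bound $\mu(\X \setminus \Gamma)$.

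At the same point, $D^2 G_p = D^2\Omega\, DT$ is positive semidefinite. So $DT$ has nonnegative eigenvalues, and $0 \leq \det DT \leq e^{\epsilon \divg z}$. The convexity of $V + \kappa\Omega$ gives $V(p) + \kappa\B(p,x) \geq V(x) + \epsilon z(x) \cdot DV(x)$. Together,
\begin{equation} \label{eqn:Jacobian}
e^{-V(T(x)) - \kappa\B(T(x),x)} \det DT(x) \leq e^{\epsilon L\eta(x) - V(x)}, \qquad x \in \Gamma.
\end{equation}
Let $\sigma$ be the image of $e^{-\kappa\B(p,x(p))}\mu(\mathrm{d}p)$ under $p \mapsto x(p)$. It is concentrated on $\Gamma$. By \eqref{eqn:Jacobian} and the area formula, the measure $\sigma' := e^{\epsilon L\eta}\mu - \sigma$ is nonnegative. Let $m$ be its mass and let $I := \int \B(p,x(p)) \dd\mu(p)$.

The mass of $\sigma$ is at least $1 - \kappa I$. Since $\int L\eta \dd\mu = 0$ and $e^a \leq 1 + a + a^2$ for $|a| \leq 1$,
\[
m \leq \epsilon^2\|L\eta\|_2^2 + \kappa I.
\]
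On the other hand, $G_p(x(p)) \leq G_p(p) = \epsilon\eta(p)$. Using $0 \leq \eta \leq 1$ and $1 - e^a \leq -a$,
\[
I \leq \epsilon\int \eta \dd(\mu - \sigma) = \epsilon \int \eta\,(1 - e^{\epsilon L\eta}) \dd\mu + \epsilon\int \eta \dd\sigma' \leq \epsilon^2\E(\eta) + \epsilon m.
\]
As $\kappa\epsilon \leq \frac12$, we obtain $m \leq 2\epsilon^2(\|L\eta\|_2^2 + \kappa\E(\eta))$. Outside $\Gamma$ we have $\sigma' = e^{\epsilon L\eta}\mu \geq \mu/e$, so $\mu(\X \setminus \Gamma) \leq em$.
\end{proof}

\begin{proposition}[Consistency] \label{prop:consistency}
Let $r \leq M$ be a density, $s = J_\tau r$, and let $\eta$ be a test function with $0 \leq \eta \leq 1$. For every positive $\theta \geq \max\{\|\tau L\eta\|_\infty, 2\kappa\tau\}$,
\[
\langle \eta - \tau L\eta, s \rangle - \langle \eta, r \rangle \leq \theta\big(\Ent(r) - \Ent(s)\big) + \frac{2M}{\theta}\big( \|\tau L\eta\|_2^2 + \kappa\tau^2\E(\eta) \big).
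\]
\end{proposition}

\begin{proof}
By \eqref{eqn:EL} and an integration by parts,
\[
\langle \eta, r - s \rangle = \int (\eta \circ S - \eta)\, s \dd\mu = -\tau\langle L\eta, s \rangle + \int \mathbf{R}(x,S(x))\, s \dd\mu.
\]
Put $\lambda = \theta/\tau$. The left side of the claim is therefore at most
\[
\int \Theta(x) \B(x,S(x))\, s \dd\mu \leq \lambda \int \B(x,S(x))\, s \dd\mu + \frac{\tau M}{e} \int (\Theta - \lambda)_+ \dd\mu.
\]
The first term is bounded by \eqref{eqn:dissipation}. Integrating Theorem \ref{thm:ABP} over $[\lambda, \infty)$ bounds the last integral by $2e\lambda^{-1}(\|L\eta\|_2^2 + \kappa\E(\eta))$.
\end{proof}

\subsection{Summing the errors}
We compare the scheme with the linear implicit Euler scheme. Duality controls the error on average in time, and the $L^1$ contraction then controls it at the final time.

\begin{proof}[Proof of Theorem \ref{thm:JKO}]
Assume first that the triple is regular. Put
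\[
\tau = \frac tn, \qquad \epsilon = \sqrt{\frac{1 + \kappa t}{n}}, \qquad \omega = M\epsilon\log n, \qquad N = \lceil n\epsilon\log n \rceil.
\]
We may assume that $\omega \leq 1/100$, since the error never exceeds $2$. Then $n$ is large, $M \leq n$, $\epsilon \leq 1$ and $N \leq n/8$. Let
\[
r_k = J_\tau^k r, \qquad u_k = R_\tau^k r, \qquad e_k = \|r_k - u_k\|_1, \qquad d_k = \Ent(r_{k-1}) - \Ent(r_k),
\]
with $d_k = 0$ for $k \leq 0$. Then $d_k \geq 0$ and $\sum_k d_k \leq \log M$. We will show that $e_n \lesssim \omega$.

\smallskip
\noindent{\it Step 1: duality.}
Let $\eta_0 \in C^\infty(\Xb)$ take values in $[0,1]$, and let $\eta_j = R_\tau^j \eta_0$, so that $\tau L\eta_j = \eta_j - \eta_{j-1}$. The operator $R_\tau^j$ is the average of $P_{\tau a}$ when $a$ has the Gamma$(j)$ law. For $i \geq 1$, the total variation distance between Gamma$(i)$ and Gamma$(i+1)$ is $e^{-i}i^i/i! \leq (2\pi i)^{-1/2}$. Hence $\|\tau L\eta_j\|_\infty \leq j^{-1/2}$ for all $j \geq 1$.

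For $a \geq 0$ we have $\sum_{j \geq 1} ja^2(1+a)^{-2j} \leq 1$ and $\sum_{j \geq 1} a(1+a)^{-2j} \leq 1$. The spectral theorem then gives
\begin{equation} \label{eqn:square.function}
\sum_{j=1}^n j \big( \|\tau L\eta_j\|_2^2 + \kappa\tau^2\E(\eta_j) \big) \leq 1 + \kappa t.
\end{equation}
Choose
\[
\theta_j := \frac{n\epsilon}{j\log n} + \frac{1}{\sqrt j} + 2\kappa\tau.
\]
Since $n^{-1/2} \leq \epsilon$ and $\kappa\tau \leq \epsilon$,
\begin{equation} \label{eqn:theta}
\sum_{j=1}^n \theta_j \lesssim n\epsilon, \qquad \theta_j \lesssim \epsilon \quad \text{for } j > n/8.
\end{equation}
Fix $m \leq n$. Apply Proposition \ref{prop:consistency} to $r_{m-j}$, $\eta_j$ and $\theta_j$, and sum over $1 \leq j \leq m$. The left sides telescope to $\langle \eta_0, r_m - u_m \rangle$, whose supremum over $\eta_0$ is $e_m/2$. By \eqref{eqn:square.function},
\begin{equation} \label{eqn:error}
e_m \leq 2\sum_{j=1}^n \theta_j d_{m+1-j} + 4\omega.
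\end{equation}
Summing over $m$ and using \eqref{eqn:theta},
\begin{equation} \label{eqn:average}
\frac1n \sum_{m=1}^n e_m \lesssim \epsilon\log M + \omega \lesssim \omega.
\end{equation}

\smallskip
\noindent{\it Step 2: increments.}
Let $1 \leq i \leq N$. Since $\|R_\tau^k - R_\tau^{k-1}\| \leq 1/k$,
\begin{equation} \label{eqn:linear.increment}
\|u_k - u_{k-i}\|_1 \lesssim MN/n \lesssim \omega, \qquad k \geq n/4.
\end{equation}
By \eqref{eqn:average}, some $k \in [n/4, n/2]$ has $e_k + e_{k-i} \lesssim \omega$, and hence $\|r_k - r_{k-i}\|_1 \lesssim \omega$. This norm is nonincreasing in $k$ by Lemma \ref{lem:step}. Thus
\begin{equation} \label{eqn:increment}
\|r_k - r_{k-i}\|_1 \lesssim \omega, \qquad k \geq n/2, \quad 1 \leq i \leq N.
\end{equation}
For $a, b \in [0,n]$ we have $|a\log a - b\log b| \lesssim (|a - b| + 1/n)\log n$. It follows that
\begin{equation} \label{eqn:window}
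\Ent(r_{k-N}) - \Ent(r_k) \lesssim \omega\log n, \qquad k \geq n/2.
\end{equation}

\smallskip
\noindent{\it Step 3: the final time.}
Average \eqref{eqn:error} over $n - N < m \leq n$. For $j \leq n/8$, the sum of $d_{m+1-j}$ over these $m$ is the left side of \eqref{eqn:window} with $k = n + 1 - j$. The terms with $j > n/8$ contribute at most $C\epsilon\log M$. So some $m \in (n - N, n]$ satisfies
\[
e_m \lesssim n\epsilon\,\frac{\omega\log n}{N} + \epsilon\log M + \omega \lesssim \omega.
\]
Now \eqref{eqn:linear.increment} and \eqref{eqn:increment} give $e_n \lesssim \omega$.

\smallskip
\noindent{\it Step 4: general triples.}
Take the regular triples of Appendix \ref{sec:approx}, and start each scheme from the normalized restriction of $r$, which is bounded by $(1 + o(1))M$. By Propositions \ref{prop:approx.resolvent} and \ref{prop:approx.JKO}, the bound $\|J_\tau^n r - R_\tau^n r\|_1 \lesssim \omega$ passes to the limit. So do the Markov property of $R_\tau$ and the contraction property of $J_\tau$. The estimate $\|R_{t/n}^n - P_t\| \lesssim 1/n$ completes the proof.
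\end{proof}

\section{Stability with respect to the generator} \label{sec:stability}
In \eqref{eqn:dual} the generator enters linearly, through $A_\Omega(z)$. We use the optimal flux for $\Omega$ as a competitor for $\Omega'$. The point is that the flux of a test function has a Jacobian matrix with real eigenvalues.

\begin{lemma}[Changing the generator] \label{lem:flux}
Let $(\X,\Omega,V)$ be regular, and let $z$ be the flux of a test function $\eta$. Let $\Omega' \in C^2(\Xb)$ be convex and $\delta = \osc_\X(\Omega' - \Omega)$. Put
\[
A = \int z \cdot D^2\Omega\, z \dd\mu, \qquad A' = \int z \cdot D^2\Omega'\, z \dd\mu.
\]
Then $\sqrt{A'} \leq \sqrt{(1 + \kappa\delta)A} + 4\sqrt{\delta}\, \|\divg_\mu z\|_2$.
\end{lemma}

\begin{proof}
Let $\zeta = \divg_\mu z$ and $a = (Dz)z$. For $\phi \in C^2(\Xb)$,
\[
z \cdot D^2\phi\, z = z \cdot D(z \cdot D\phi) - a \cdot D\phi, \qquad
\divg_\mu a = \tr\big((Dz)^2\big) + z \cdot D^2V z + z \cdot D\zeta.
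\]
Differentiating $z \cdot \mathbf{n} = 0$ along $z$ gives $a \cdot \mathbf{n} = -\mathrm{II}(z,z)$ on $\partial\X$, where $\mathrm{II} \geq 0$ is the second fundamental form. Integration by parts now yields
\begin{equation} \label{eqn:Bochner}
\int z \cdot D^2\phi\, z \dd\mu = \int \phi \dd Q - \int \phi\,\zeta^2 \dd\mu - 2\int \zeta\, z \cdot D\phi \dd\mu,
\end{equation}
where
\[
Q := \big( \tr((Dz)^2) + z \cdot D^2V z \big)\mu + \mathrm{II}(z,z)\, e^{-V} \mathcal{H}^{d-1}|_{\partial\X}.
\]
Differentiating $D\eta = D^2\Omega\, z$ shows that $D^2\Omega\, Dz = D^2\eta - \sum_k z^k D^2 D_k\Omega$ is symmetric. So $Dz$ has real eigenvalues and $\tr((Dz)^2) \geq 0$. Consequently $Q + \kappa(z \cdot D^2\Omega\, z)\mu$ is a nonnegative measure. By \eqref{eqn:Bochner} with $\phi = 1$, its mass is $Z^2 + \kappa A$, where $Z := \|\zeta\|_2$.

Take $\phi = \Omega' - \Omega + \mathrm{const}$ with $|\phi| \leq \delta/2$, and put $Y := \|z \cdot D\phi\|_2$. Then \eqref{eqn:Bochner} gives
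\begin{equation} \label{eqn:first}
A' \leq (1 + \kappa\delta)A + \delta Z^2 + 2ZY.
\end{equation}
To bound $Y$, apply \eqref{eqn:Bochner} to $\phi^2/2$, whose Hessian is $D\phi \otimes D\phi + \phi D^2\phi$. Since both generators are convex, $\int |z \cdot D^2\phi\, z| \dd\mu \leq A + A'$. Hence
\[
Y^2 \leq \frac{\delta}{2}(A + A') + \frac{\delta^2}{8}(Z^2 + \kappa A) + \delta ZY.
\]
We may assume that $A' \geq (1 + \kappa\delta)A$. Then $Y^2 \leq \delta A' + \delta^2Z^2/8 + \delta ZY$, and so $Y \leq \sqrt{\delta A'} + 2\delta Z$. Substituting in \eqref{eqn:first},
\[
\big(\sqrt{A'} - \sqrt{\delta}\,Z\big)^2 \leq (1 + \kappa\delta)A + 6\delta Z^2.
\]
The claim follows because $1 + \sqrt6 < 4$.
\end{proof}

\begin{proposition}[Comparison of resolvents] \label{prop:resolvent}
Let $(\X,\Omega,V)$ be regular, let $\Omega'$ be convex on a neighborhood of $\Xb$, and let $\delta \geq \osc_\X(\Omega' - \Omega)$. Then for $g \in L^2(\mu)$ and $t > 0$,
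\begin{equation} \label{eqn:resolvent}
\sqrt{q_t'(g)} \leq \sqrt{(1 + \kappa\delta)\, q_t(g)} + 4\sqrt{\delta/t}\; \|g\|_2.
\end{equation}
\end{proposition}

\begin{proof}
By density we may take $g$ smooth. Let $z$ be the flux of $tR_t g$. Then $\divg_\mu z = R_t g - g$ has norm at most $\|g\|_2$, and $q_t(g) = \|g + \divg_\mu z\|_2^2 + A/t$.

Let $\chi_m = \min\{1, (m\dist(\cdot,\partial\X) - 1)_+\}$, so that $\chi_m z \in \Z$. Since $z$ is tangent to the boundary, $z \cdot D\chi_m$ is bounded uniformly in $m$. Hence $\divg_\mu(\chi_m z) \to \divg_\mu z$ in $L^2(\mu)$. Mollifications of $\Omega'$ converge uniformly on $\Xb$, and their Hessians converge weakly as measures. Lemma \ref{lem:flux} therefore gives
\[
\sqrt{A_{\Omega'}(\chi_m z)} \leq \sqrt{(1 + \kappa\delta)A} + 4\sqrt\delta\,\|g\|_2.
\]
Insert $\chi_m z$ in \eqref{eqn:dual} for $\Omega'$, let $m \to \infty$, and use the triangle inequality in $\R^2$.
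\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Approximate both triples as in Appendix \ref{sec:approx}, using the same domains, mollifiers and quadratic terms. This does not increase $\delta$. By Proposition \ref{prop:approx.resolvent}, \eqref{eqn:resolvent} holds for the given triples, and also with their roles exchanged. Since $q_t(g)$ and $q_t'(g)$ are at most $\|g\|_2^2$, we obtain
\[
|q_t(g) - q_t'(g)| \leq \big(\kappa\delta + 8\sqrt{\delta/t}\big)\|g\|_2^2,
\]
which is the first assertion.

Next, $P_t = F(R_t)$ and $P_t' = F(R_t')$ for a fixed $F \in C_c^\infty(\R)$ with $F(a) = e^{1 - 1/a}$ on $(0,1]$. Fourier inversion and the bound $\|e^{i\xi R_t} - e^{i\xi R_t'}\| \leq |\xi|\,\|R_t - R_t'\|$ give the second assertion.

Finally, the $k$th max-min value of $q_t$ is $(1 + t\lambda_k)^{-1}$. By \eqref{eqn:resolvent},
\[
\sqrt{\frac{t}{1 + t\lambda_k'}} \leq \sqrt{\frac{(1 + \kappa\delta)\,t}{1 + t\lambda_k}} + 4\sqrt\delta,
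\]
and we let $t \to \infty$.
\end{proof}

\section{Applications} \label{sec:applications}
In this section $\mu$ is log-concave, and $P_t$, $R_t$, $\lambda_k$ refer to the quadratic generator $\frac12|x|^2$. Thus $P_t$ is generated by $\Delta - DV \cdot D$ with the Neumann condition.

\subsection{Finite volumes on arbitrary meshes}
Let $\{y_i\} \subset \X$ be a locally finite subset of $\R^d$ such that every point of $\X$ lies within distance $h$ of some $y_i$. The generator
\[
\Omega^h(x) := \max_i \Big( x \cdot y_i - \frac12|y_i|^2 \Big) = \frac12|x|^2 - \frac12\min_i |x - y_i|^2
\]
is polyhedral, and its cells are the Voronoi cells. Its energy is the finite volume energy \eqref{eqn:FV}. Theorem \ref{thm:stability} applies with $\kappa = 0$ and $\delta \leq h^2/2$.

\begin{corollary}[Error bounds without mesh regularity] \label{cor:FV}
For every such mesh, every $t > 0$ and every $k \geq 1$,
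\[
\|P_t^h - P_t\| + \|R_t^h - R_t\| \leq \frac{Ch}{\sqrt t}, \qquad \big| (\lambda_k^h)^{-1/2} - \lambda_k^{-1/2} \big| \leq 3h.
\]
\end{corollary}

\begin{remark}[Optimality] \label{rmk:sharp}
Take $\X = (0,1)$, $V = 0$, and $k$ equal cells of length $2h$. The function $P_1^h\cos(\pi x)$ is constant on each cell, so its $L^2$ distance from $e^{-\pi^2}\cos(\pi x)$ is at least a constant times $h$. Also $\lambda_k^h = \infty$, while $\lambda_k^{-1/2} = 2h/\pi$. Since $\delta = h^2/2$, the exponent $\frac12$ in Theorem \ref{thm:stability} is optimal for both the semigroup and the spectrum.
\end{remark}

\subsection{Random walks on Delaunay graphs}
A bound in $L^2$ says little about a walk started in a very small cell. The contact argument of Theorem \ref{thm:ABP} handles such starting points as well.

\begin{corollary}[Invariance principle] \label{cor:walk}
Let $\X$ be bounded and let $\mu$ be uniform. Consider any sequence of meshes as above with $h \to 0$, and the walks that jump from $y_i$ to $y_j$ at rate $c_{ij}/\mu(W_i)$. If the starting points converge to $x \in \Xb$, then the walks converge in law, in the Skorokhod topology, to the reflected Brownian motion in $\Xb$ with generator $\Delta$ started at $x$.
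\end{corollary}

\begin{proof}
The reflected Brownian motion is a Feller process on $\Xb$ \cite{BH91}. By \cite[Theorems 1.6.1 and 4.2.11]{EK86}, it suffices to approximate each $f$ in the domain of its generator $L$ by functions $\eta$ on the meshes so that $\eta \to f$ and $L^h\eta \to Lf$ uniformly. Write $f = R_1 g$ with $g \in C(\Xb)$ and, without loss of generality, $|g| \leq 1$. Take $\eta = R_1^h g$. Then $(L^h\eta)_i$ is $\eta_i$ minus the average of $g$ on $W_i$. So $|\eta| \leq 1$, $|L^h\eta| \leq 2$, and we need only show that $\max_k |\eta_k - f(y_k)| \to 0$.

Fix $\epsilon \in (0,1]$. Let $W_i(\epsilon)$ be the set of $p \in \X$ for which $i$ minimizes $\epsilon\eta_i + \frac12|p - y_i|^2$, and let $i(p)$ be a minimizing index. The constraints defining $W_i(\epsilon)$ are affine in $(p, \epsilon)$. By the Brunn-Minkowski inequality, $\log\mu(W_i(\epsilon))$ is concave in $\epsilon$. At $\epsilon = 0$ the facet $F_{ij}$ moves outward with speed $(\eta_j - \eta_i)/|y_j - y_i|$, so the derivative there is $(L^h\eta)_i$. Hence
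\begin{equation} \label{eqn:cells}
\mu(W_i(\epsilon)) \leq e^2\mu(W_i).
\end{equation}

Fix $k$, and let $p \in \X$ satisfy $|p - y_k| \leq \epsilon$. Comparing $i(p)$ with $k$ gives $\eta_k \geq \eta_{i(p)} - \epsilon/2$ and $|p - y_{i(p)}|^2 \leq 5\epsilon$. Let $f_i$ be the average of $f$ on $W_i$, and let $\omega_f$ be the modulus of continuity of $f$. Then
\[
\eta_k \geq f(y_k) - \epsilon/2 - \omega_f(4\sqrt\epsilon + h) - |\eta_{i(p)} - f_{i(p)}|.
\]
These points $p$ form a set of measure at least $c_\X\epsilon^d$, where $c_\X > 0$ depends only on $\X$. By \eqref{eqn:cells} and Corollary \ref{cor:FV}, the average of the last term over this set is at most
\[
\frac{e^2}{c_\X\epsilon^d}\sum_i \mu(W_i)|\eta_i - f_i| \leq \frac{e^2}{c_\X\epsilon^d}\|\eta - f\|_1 \leq \frac{Ch}{c_\X\epsilon^d}.
\]
The same argument applies to $-g$. Let $h \to 0$ and then $\epsilon \to 0$.
\end{proof}

For Voronoi tilings, this removes the additional hypotheses of \cite{BG24} and identifies the time parameterization.

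\subsection{Homogenization of Hessian metrics}
Let $\chi$ be a bounded smooth function on $\R^d$ with $I + D^2\chi > 0$, and let $\Omega^\epsilon(x) = \frac12|x|^2 + \epsilon^2\chi(x/\epsilon)$. The diffusion matrix in \eqref{eqn:FP} is then the rapidly varying field $(I + D^2\chi(x/\epsilon))^{-1}$. Theorem \ref{thm:stability} gives
\[
\|P_t^\epsilon - P_t\| \leq C\epsilon\sqrt{\osc\chi/t}.
\]
No periodicity, stationarity or uniform ellipticity is needed. By Theorem \ref{thm:JKO}, the time step of the scheme \eqref{eqn:JKO} does not have to resolve the scale $\epsilon$.

\section{Conclusion and future directions} \label{sec:conclusion}
We have shown that the Bregman-Wasserstein JKO scheme produces a heat flow for every convex generator, with an error bound that does not depend on the generator, and that this flow is controlled by the values of the generator alone. Three questions remain open.
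\begin{itemize}
\item {\it The rate.} We do not know whether the exponent $\frac12$ in Theorem \ref{thm:JKO} is optimal. The proof bounds the Taylor remainder pointwise and ignores possible cancellation.
\item {\it Cold starts.} The bound is linear in $M$, which can be exponential in the dimension. A bound polynomial in $\Ent(r)$ would require a localized form of Theorem \ref{thm:ABP}, or a different argument.
\item {\it Other costs.} Theorem \ref{thm:ABP} uses the Bregman structure through the Pythagorean identity. It would be interesting to have a version for the logarithmic divergences discussed in \cite[Section 6]{KRW}.
\end{itemize}

\appendix
\section{Approximation by regular triples} \label{sec:approx}
Let $(\X,\Omega,V)$ be $\kappa$-admissible. Choose smooth bounded convex open sets $\X_j \uparrow \X$ whose closures lie in $\X$. Near $\Xb_j$ put
\[
\Omega_j := \Omega * \varrho_j + c_j|x|^2, \qquad V_j := V * \varrho_j + b_j,
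\]
where $\varrho_j$ is a mollifier, $c_j > 0$, and $b_j$ makes $\mu_j := e^{-V_j}\mathbf{1}_{\X_j}\mathrm{d}x$ a probability measure. Each $(\X_j,\Omega_j,V_j)$ is regular and $\kappa$-admissible. We take $c_j$ and the radius of $\varrho_j$ to zero so quickly that
\begin{equation} \label{eqn:uniform}
\sup_{\X_j} \big( |\Omega_j - \Omega| + |V_j - V| \big) \to 0.
\end{equation}
The gradients converge almost everywhere and are locally uniformly bounded, and $D^2\Omega_j \to D^2\Omega$ weakly as measures on $\X$. A superscript $(j)$ marks the objects attached to the $j$th triple. Functions on $\X_j$ are extended by zero.

\begin{proposition} \label{prop:approx.resolvent}
For $g \in L^2(\mu)$ and $t > 0$, we have $q_t^{(j)}(g) \to q_t(g)$ and $R_t^{(j)}g \to R_t g$ in $L^2(\mu)$.
\end{proposition}

\begin{proof}
Inserting a fixed $z \in \Z$ in \eqref{eqn:dual} shows that $\limsup_j q_t^{(j)}(g) \leq q_t(g)$.

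For the converse, let $\tilde q_t^{(j)}$ be the form attached to $(\X_j, \Omega, V_j)$. Proposition \ref{prop:resolvent} and \eqref{eqn:uniform} give $\tilde q_t^{(j)}(g) \leq q_t^{(j)}(g) + o(1)$. If $z$ is Lipschitz with compact support in $\X_j$, then $e^{V - V_j}z \in \Z$ and
\[
\divg_\mu(e^{V - V_j}z) = e^{V - V_j}\divg_{\mu_j} z.
\]
Using these fields in \eqref{eqn:dual} gives $q_t(g) \leq \tilde q_t^{(j)}(g) + o(1)$. Thus $q_t^{(j)}(g) \to q_t(g)$. By polarization and \eqref{eqn:uniform}, $R_t^{(j)}g \to R_t g$ weakly.

For $0 < s < t$, the resolvent identity $tR_t - sR_s = (t - s)R_sR_t$ gives
\[
\|R_t^{(j)}g\|_{L^2(\mu_j)}^2 \leq \langle R_s^{(j)}g, R_t^{(j)}g \rangle_{L^2(\mu_j)} = \frac{t q_t^{(j)}(g) - s q_s^{(j)}(g)}{t - s} \longrightarrow \langle R_s g, R_t g \rangle.
\]
Letting $s \uparrow t$ yields $\limsup_j \|R_t^{(j)}g\|_2 \leq \|R_t g\|_2$, so the convergence is strong.
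\end{proof}

\begin{proposition} \label{prop:approx.JKO}
Let $r_j \leq M$ be probability densities with respect to $\mu_j$, and suppose that $r_j \to r$ in $L^1(\mu)$. Then $J_\tau r$ exists and is unique, $J_\tau r \leq M$, and $J_\tau^{(j)}r_j \to J_\tau r$ in $L^1(\mu)$.
\end{proposition}

\begin{proof}
Let $\Phi_j$ and $\Phi$ be the functionals in \eqref{eqn:JKO}, and let $s_j = J_\tau^{(j)}r_j \leq M$. Every subsequence has a further subsequence along which $s_j$ converges weak-$*$ to a density $s \leq M$. We work along such a subsequence.

We first show that $\Phi(s) \leq \liminf_j \Phi_j(s_j)$. The entropy is lower semicontinuous. For the cost, write $\B_{\Omega_j}(x,x') = K_j(x, D\Omega_j(x'))$, where
\[
K_j(x,y) := \sup_{p \in \X_j}\{\Omega_j(x) - \Omega_j(p) - y \cdot (x - p)\} \geq 0,
\]
and define $K$ from $(\X,\Omega)$ in the same way. If $(x_j,y_j) \to (x,y) \in \X \times \R^d$, then $\liminf_j K_j(x_j,y_j) \geq K(x,y)$. The images of the optimal couplings under $(x,x') \mapsto (x, D\Omega_j(x'))$ are tight in $\X \times \R^d$. Any limit couples $s\mu$ with $(D\Omega)_\#(r\mu)$, and by gluing it lifts to a coupling of $s\mu$ and $r\mu$ with the same cost. The Skorokhod representation and Fatou's lemma give the inequality.

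Next, let $\Phi(\sigma) < \infty$, and let $\pi$ be a coupling of $\sigma\mu$ and $r\mu$ with finite cost. For a compact set $E \subset \X$, multiply $\pi$ by
\[
\mathbf{1}_{E \times E}(x,x') \min\Big\{1, \frac{r_je^{-V_j}}{re^{-V}}(x')\Big\}.
\]
The second marginal is now at most $r_j\mu_j$, and we place the missing mass on the diagonal. By bounded convergence, the upper limit of the costs is at most $\int \B_\Omega \dd\pi$. For large $j$ the first marginals have densities at most $2\sigma + M$. They converge to $\sigma$ in $L^1$ as $j \to \infty$ and then $E \uparrow \X$, so their entropies converge by dominated convergence. A diagonal choice gives $\sigma_j \to \sigma$ in $L^1(\mu)$ with $\limsup_j \Phi_j(\sigma_j) \leq \Phi(\sigma)$.

These two facts show that $s$ minimizes $\Phi$ and that $\Phi_j(s_j) \to \Phi(s)$. The minimizer is unique by strict convexity. Take $\sigma = s$. Comparing $s_j$ with $(s_j + \sigma_j)/2$, and using the convexity of the cost and Pinsker's inequality, we get
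\[
\tfrac14\|\sigma_j - s_j\|_{L^1(\mu_j)}^2 \leq \Phi_j(\sigma_j) - \Phi_j(s_j) \longrightarrow 0.
\]
Hence $s_j \to s$ in $L^1(\mu)$. By uniqueness, the whole sequence converges.
\end{proof}

\end{document}
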